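# Anything Goes for Batch Gradient Descent in Misspecified Monotone Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan, Lan, Tamer and Yao (2021) estimate monotone index models by alternating a nonparametric fit of the link with a gradient step on a convex loss. We ask what this iteration does when the model is wrong. Its update is formally an excess demand function, and we prove theorems of Sonnenschein–Mantel–Debreu type for it. Take any smooth choice probability that increases in the normalized regressor and is not exactly a single index. Then, away from at most one line, every vector field can be approximated up to scale by the population update under some regressor distribution. This remains true if the update is weighted by any nonnegative power of the index density other than the first. We also fix the regressor distribution and vary the choice probability. For independent log-concave regressors with full support, all vector fields can be approximated on generic parameter sets if and only if at most one regressor is Gaussian. As a consequence, the kernel and sieve estimators can cycle forever with probability approaching one, even with i.i.d. uniform regressors and strictly increasing population links.

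## 1 Introduction

Monotone index models are used to study discrete outcomes without specifying an error distribution. The main example is the binary choice model

$$
P(y=1\mid \mathbf X_e)=G(X_0+\mathbf X'\beta^\star),\qquad \mathbf X_e=(X_0,\mathbf X)\in\mathbb R\times\mathbb R^p, \tag{1}
$$

where $G$ is increasing and unknown. The estimators of Han (1987), Ichimura (1993) and Klein and Spady (1993) optimize nonconvex criteria. Khan, Lan, Tamer and Yao (2021), henceforth KLTY, avoid this with the batch gradient descent (BGD) iteration

$$
\beta^{(k+1)}=\beta^{(k)}+\delta_k\widehat F_n(\beta^{(k)}),\qquad 
\widehat F_n(\beta)=\frac1n\sum_{i=1}^n\big\{y_i-\widehat G(X_{0,i}+\mathbf X_i'\beta\mid\beta)\big\}\mathbf X_i . \tag{2}
$$

Here $\widehat G(\cdot\mid\beta)$ is a kernel regression (KBGD) or a sieve regression (SBGD) of $y$ on the current index. Under (1) and a contraction condition, KLTY prove convergence and asymptotic normality. Khan, Tamer and Yao (2026) obtain global convergence of a version on the sphere from the monotonicity of $G$. Close relatives are the Isotron of Kalai and Sastry (2009) and the simple score estimator of Balabdaoui, Groeneboom and Hendrickx (2019).

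In applications (1) is an approximation. Heteroskedasticity, an omitted interaction or variation in tastes will generally violate it. An extremum estimator then still has a target, namely the optimizer of its population criterion (White, 1982; Ichimura and Lee, 2010). But (2) is not gradient descent on a profiled loss, as KLTY note in their Remark 3. What, then, restricts its behavior when the model is misspecified?

An analogy suggests the answer. Read the index coefficients as prices, with $X_0$ as numeraire. The population update satisfies Walras' law, and (2) is a tâtonnement. Under (1) the update also satisfies the revealed preference inequality used by Arrow, Block and Hurwicz (1959) to prove stability. For exchange economies, Sonnenschein (1973), Mantel (1974) and Debreu (1974) showed that essentially nothing beyond continuity, homogeneity and Walras' law survives aggregation. We prove corresponding results for BGD.

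1. Any smooth departure from (1) that remains increasing in $X_0$, however small, produces arbitrary dynamics under suitable regressor distributions. Among weightings by nonnegative powers of the index density, exactly one prevents this (Theorem 1).
2. Arbitrary dynamics also arise under fixed, ordinary regressor distributions. Finite mixtures of logit models suffice to approximate any field, and with Student regressors any smooth field is attained exactly up to scale (Theorems 2 and 3).
3. Imposing monotonicity on the fitted link does not restore population convergence (Theorem 4).
4. The sample KBGD and SBGD iterates can circle forever, for all learning rates in $(0,1]$ with divergent sum (Theorem 5).

The closest work under misspecification concerns prediction. Zarifis, Wang, Diakonikolas and Diakonikolas (2024) obtain squared loss within a constant factor of the optimum for well-behaved designs. Hu, Tian and Yang (2024) obtain guarantees under any bounded design by combining all the Isotron iterates. Neither result says whether the coefficients converge. Dominitz and Sherman (2005) give contraction conditions for iterative estimators, and Kasahara and Shimotsu (2012) study their failure for nested pseudo-likelihood. Andrade, Frongillo and Piliouras (2021) prove a universality theorem for learning in games. We know of no earlier theorem of this kind for index estimators.

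**Notation:** The dimension $p\ge2$ is fixed. Points of $\mathbb R^{p+1}$ are written $x=(x_0,\bar x)$, with $\Pi x=\bar x$ and $e_0=(1,0)$. We always write $\theta=(1,\beta)$ and $z=\theta'\mathbf X_e$. The cube is $[-1,1]^{p+1}$, and smooth means $C^\infty$. For compact $\mathcal B\subset\mathbb R^p$, $\|V\|_{r,\mathcal B}$ is the largest norm on $\mathcal B$ of a partial derivative of $V$ of order at most $r$. For integrable $g$, define

$$
\mathcal Rg(t,\beta)=\int g(t-\beta'\bar x,\bar x)\,d\bar x .
$$

The constant $C$ may change from line to line.

## 2 The Population BGD Field

We first describe the two cases in which the iteration is well behaved. Let $\mathbf X_e$ have density $f$, which we call the design, and let $m(x)=P(y=1\mid\mathbf X_e=x)$. The index $z$ has density $f_\beta=\mathcal Rf(\cdot,\beta)$. Define

$$
L(t,\beta)=\mathbb E[y\mid z=t]=\frac{\mathcal R(mf)}{\mathcal Rf},\qquad 
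\mu(t,\beta)=\mathbb E[\mathbf X\mid z=t]=\frac{\mathcal R(\bar xf)}{\mathcal Rf}.
$$

For $\kappa\ge0$, let

$$
F_\kappa(\beta)=\mathbb E\big[f_\beta(z)^\kappa\{y-L(z,\beta)\}\mathbf X\big]
=\mathbb E\big[f_\beta(z)^\kappa\, m(\mathbf X_e)\{\mathbf X-\mu(z,\beta)\}\big]. \tag{3}
$$

The population counterpart of $\widehat F_n$ is $F=F_0$. It consists of the last $p$ coordinates of $\Phi=\mathbb E[\{y-L(z,\beta)\}\mathbf X_e]$, and Walras' law is the identity $\theta'\Phi=0$. Note that $F_\kappa$ is linear in $m$ and vanishes when $m$ is constant.

**Lemma 1.** *Suppose that $f$ is bounded and has bounded support.*

*(i) If (1) holds with $G$ strictly increasing, then $(\beta^\star-\beta)'F_\kappa(\beta)>0$ for all $\beta\ne\beta^\star$.*

*(ii) For every $m$, $F_1=\nabla H$, where $H(\beta)=P(y_1>y_2,\ z_1>z_2)$ for two independent observations.*

*Proof.* See Appendix A. ∎

These facts serve as benchmarks and are not new. For $\kappa=0$, part (i) appears in Balabdaoui et al. (2019) and in Proposition 1 of Khan, Tamer and Yao (2026). It implies that $\|\beta-\beta^\star\|$ strictly decreases along the flow $\dot\beta=F_\kappa(\beta)$, whatever the design. In part (ii), $H$ is the rank correlation criterion of Han (1987). In either case the flow has no cycles.

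## 3 BGD under Misspecification

Multiplying a field by a positive constant only changes the learning rate. We therefore ask which vector fields $V$ can be approximated by $F_\kappa/c$ with $c>0$.

### 3.1 A Fixed Choice Probability

**Assumption 1.** On the open cube, $m$ is continuously differentiable and $\partial m/\partial x_0>0$.

Define the local coefficient vector

$$
b(x)=\frac{\partial m(x)/\partial\bar x}{\partial m(x)/\partial x_0}.
$$

Hyperplane sections of the cube are connected, so $m$ has the form (1) if and only if $b$ is constant. The next theorem shows that, under Assumption 1, the two cases of Lemma 1 are the only ones in which cycles are excluded for all designs.

**Theorem 1.** *Suppose that Assumption 1 holds and that $m$ is not of the form (1). For each $B_0>0$ there is a set $\mathcal E\subset\mathbb R^p$, contained in a line and depending only on $m$ and $B_0$, with the following properties. Let $\mathcal B\subset\{\|\beta\|<B_0\}\setminus\mathcal E$ be compact and let $V:\mathbb R^p\to\mathbb R^p$ be smooth. Let $\kappa\ge0$ with $\kappa\neq1$, let $r\ge0$ be an integer, and let $\varepsilon>0$.*

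*(i) There are $c>0$ and a $C^r$ density $f$, compactly supported in the open cube, such that*

$$
\|F_\kappa/c-V\|_{r,\mathcal B}<\varepsilon .
$$

*(ii) There are $c>0$ and a density on the cube, of class $C^r$ and bounded away from zero there, such that $\|F_\kappa/c-V\|_{0,\mathcal B}<\varepsilon$. When $\kappa=0$, $c$ can be taken arbitrarily small.*

*(iii) If $m$ is real analytic and the range of $b$ is not contained in a line, then $\mathcal E$ can be taken empty.*

*Proof.* See Appendix B. ∎

For $r\geq4$, the designs in (ii) satisfy Assumptions 2(i) and 4 of KLTY. As an example of (iii), let $\Lambda$ be the logistic distribution function and take

$$
m(x)=\Lambda(x_0+\bar x'\beta^\star+10^{-6}x_1x_2).
$$

Choose any $\beta^\dagger$ and set $V(\beta)=\beta^\dagger-\beta$. Theorem 1 with $r=1$ gives a design under which the flow converges to a single point near $\beta^\dagger$ from every starting value in a large ball centered there. The signs of $\beta^\dagger$ may be opposite to those of $\beta^\star$, and comparing starting values would reveal nothing.

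Hyperbolic invariant sets persist under $C^1$-small perturbations (Katok and Hasselblatt, 1995, Chapter 18). Other designs therefore give the same $m$ as many stable limits as we wish, attracting cycles, or, if $p\ge3$, chaotic invariant sets.

**Remark 1.** The set $\mathcal E$ cannot always be removed. Let $m$ be a mixture of two strictly increasing models of the form (1), with coefficients $\beta^a\neq\beta^b$. Take $\beta=\beta^a+\lambda(\beta^b-\beta^a)$ with $\lambda>1$. Lemma 1(i) and linearity in $m$ give $(\beta^a-\beta^b)'F_\kappa(\beta)>0$ for every bounded design on the cube.

**Remark 2.** The exponent $\kappa=1$ cannot be included, because $F_1$ integrates to zero around every loop. In the sample, this weighting deletes the denominator of the kernel regression, as in Powell, Stock and Stoker (1989). The update becomes

$$
n^{-2}\sum_{i,j}K_h(z_i-z_j)(y_i-y_j)\mathbf X_i,\qquad K_h=h^{-1}K(\cdot/h).
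$$

For a symmetric kernel $K$ this is the gradient of a smoothed rank correlation, of the kind studied by Lin and Peng (2013). So exactly one nonnegative power weight gives the algorithm a criterion under misspecification.

**Remark 3.** In our coordinates, the flow on the sphere associated with Khan, Tamer and Yao (2026) is $\dot\beta=(1+\|\beta\|^2)^{1/2}(I+\beta\beta')F(\beta)$. The matrix multiplying $F$ is invertible and does not depend on the data. Theorem 1 therefore applies to that flow as well.

### 3.2 A Fixed Design

The designs used to prove Theorem 1 concentrate on small, thin ellipsoids. Some degeneracy is unavoidable when the misspecification is tiny, since $F$ is continuous in $m$ for a fixed design. We now fix the design and vary $m$.

If $\mu(t,\beta)$ is affine in $t$, as in the linearity condition of Li and Duan (1989), then $F$ depends on $m$ only through $\operatorname{Cov}(\mathbf X_e,y)$. We impose the opposite condition. Call the design *nonpolynomial at $\beta$* if there is no $v\ne0$ for which $v'\mu(z,\beta)$ is almost surely a polynomial in $z$.

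**Assumption 2.** (i) $f$ is continuous and positive on $\mathbb R^{p+1}$, and $\mathbb E\|\mathbf X_e\|^2<\infty$. (ii) $\mathcal B$ is compact, and on $\mathbb R\times\mathcal B$ the function $\mu$ is continuous and bounded by a polynomial in $|t|$. (iii) The design is nonpolynomial at every $\beta\in\mathcal B$.

A *logit mixture* is a finite convex combination of functions $\Lambda(\alpha_j+\gamma_j'x)$, with unrestricted $\alpha_j\in\mathbb R$ and $\gamma_j\in\mathbb R^{p+1}$. It describes finitely many types of agents, each following a logit model.

**Theorem 2.** *Suppose that Assumption 2 holds and let $V$ be smooth.*

*(i) For every $\varepsilon>0$ there are $c>0$ and a logit mixture $m$ such that $\|F/c-V\|_{0,\mathcal B}<\varepsilon$.*

*(ii) Suppose also that $1/f$ is bounded by a polynomial and that $\mu$ is smooth on a neighborhood of $\mathbb R\times\mathcal B$. Then there are $c>0$ and a continuous $m$ with values in $(0,1)$ such that $F=cV$ on $\mathcal B$.*

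*Proof.* See Appendix B. ∎

Every closed set is the zero set of a smooth function. So under (ii), any closed subset of $\mathcal B$ can be the set of fixed points in $\mathcal B$. This parallels the theorem of Mas-Colell (1977) on equilibrium price sets.

We next give primitive conditions. Let $\mathcal G$ be the set of $\beta$ for which $1,|\beta_1|,\dots,|\beta_p|$ are distinct and nonzero.

**Theorem 3.** *Suppose that $X_0,\dots,X_p$ are independent, with densities and finite variances.*

*(i) Suppose that the densities are log-concave and positive on $\mathbb R$, and that at most one is Gaussian. Then there is a nonzero polynomial $D$ such that Assumption 2 holds for every compact $\mathcal B\subset\{D\ne0\}$.*

*(ii) If two of the regressors are Gaussian, the conclusion of Theorem 2(i) fails for some $V$ on every $\mathcal B$ with nonempty interior.*

*(iii) If each regressor has the standardized Student $t_3$ density $(2/\pi)(1+x^2)^{-2}$, the conditions of Theorem 2(ii) hold for every compact $\mathcal B\subset\mathcal G$.*

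*Proof.* See Appendix B. ∎

So far $L(\cdot,\beta)$ need not be increasing, in which case the loss used in each BGD step is not convex. One might hope to restore convergence by fitting a monotone link. The next theorem rules this out for the simplest design allowed by KLTY.

**Theorem 4.** *Let $\mathbf X_e$ be uniform on the cube and let $\beta^\circ\in\mathcal G$. Let $V$ be continuous on the closed unit ball and let $\varepsilon>0$. For every sufficiently small $\rho>0$ there are $c>0$ and a smooth $m$ with values in $(0,1)$ on the cube such that*

*(i) $\sup_{\|u\|\le1}\|F(\beta^\circ+\rho u)/c-V(u)\|<\varepsilon$;*

*(ii) $L(\cdot,\beta)$ is strictly increasing on the interior of the support of $z$ whenever $\|\beta-\beta^\circ\|\le\rho$.*

*The constant $c$ can be taken arbitrarily small.*

*Proof.* See Appendix B. ∎

By (ii), $L(\cdot,\beta)$ is also the population isotonic regression of $y$ on $z$. Hence on this ball $F$ is also the population field of the Isotron and of the simple score estimator, under our normalization.

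## 4 The KBGD and SBGD Estimators

We now return to the sample iteration (2). The KBGD estimator uses

$$
\widehat G(t\mid\beta)=\frac{\sum_jK_{h_n}(t-z_j)y_j}{\sum_jK_{h_n}(t-z_j)}.
$$

The SBGD estimator uses the least squares fit of $y$ on polynomials of degree at most $q_n$ in $T(z)$.

**Assumption 3.** The data are i.i.d. For KBGD, $K$ is a continuous probability density with compact support, bounded variation and $K(0)>0$, while $h_n\to0$ and $nh_n^2\to\infty$. For SBGD, $T$ is continuous and strictly increasing, $q_n\to\infty$ and $q_n^2/n\to0$.

**Lemma 2.** *Suppose that Assumption 3 holds and that $f$ is a bounded density on the cube. For every $m$ and every compact $\mathcal B$, both estimators satisfy $\sup_{\beta\in\mathcal B}\|\widehat F_n(\beta)-F(\beta)\|\to_p0$.*

*Proof.* See Appendix A. ∎

Fix $\eta\in(0,1/8)$. For a ball $\mathcal B=\{\|\beta-\beta^\circ\|\le\rho\}$, write

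$$
(\beta^{(k)}-\beta^\circ)/\rho=(\zeta_k,\xi_k)\in\mathbb R^2\times\mathbb R^{p-2}.
$$

We say that the iteration *cycles in $\mathcal B$* if the following hold for every $\beta^{(1)}\in\mathcal B$ with $\|\zeta_1\|\ge\eta$ and every sequence $\delta_k\in(0,1]$ with $\sum_k\delta_k=\infty$:

- the iterates stay in $\mathcal B$;
- for all large $k$, $\big|\|\zeta_k\|-\tfrac12\big|\le\eta$ and $\|\xi_k\|\le\eta$;
- $\zeta_k$ winds around the origin infinitely often.

The excluded starting values make up a fraction $O(\eta^2)$ of the ball.

**Theorem 5.** *Suppose that Assumption 3 holds.*

*(i) Let $m$ and $\mathcal B$ be as in Theorem 1, with $\mathcal B$ a ball. There is a $C^4$ density on the cube, bounded away from zero, under which KBGD and SBGD cycle in $\mathcal B$ with probability approaching one.*

*(ii) Let $\mathbf X_e$ be uniform on the cube, and let $\mathcal B$ be a sufficiently small ball centered at $\beta^\circ\in\mathcal G$. There is a smooth $m$, with $L(\cdot,\beta)$ strictly increasing for all $\beta\in\mathcal B$, under which KBGD and SBGD cycle in $\mathcal B$ with probability approaching one.*

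*Proof.* See Appendix B. ∎

**Remark 4.** For iterations that do not settle, KLTY suggest reducing the learning rate or changing the bandwidth constant. Neither removes the cycles in Theorem 5, which belong to the population flow. This does not contradict their theorems, which assume (1).

**Remark 5.** Our constructions use small values of $c$. A rule that stops when the step falls below a fixed tolerance may therefore stop early, at a point determined by the starting value. Lemma 2 does not cover kernels that change sign.

## 5 Conclusions

Under correct specification the BGD flow moves toward the true coefficient for every design. Under any smooth misspecification that preserves monotonicity in the normalized regressor, its dynamics off one line can be arbitrary. Ordinary designs and monotone fitted links do not in general restore convergence. Weighting by the index density does supply a criterion, and no other nonnegative power of the density does. These are existence results, and they leave open how often cycles occur in applications.

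## Appendix A: Lemmas and Proofs

**Proof of Lemma 1.** (i) Let $z^\star=X_0+\mathbf X'\beta^\star$. Since $(\beta^\star-\beta)'\mathbf X=z^\star-z$,

$$
(\beta^\star-\beta)'F_\kappa(\beta)=\mathbb E\big[f_\beta(z)^\kappa\operatorname{Cov}(z^\star,G(z^\star)\mid z)\big].
$$

This is positive because $(z,z^\star)$ has a joint density and $G$ is strictly increasing.

(ii) Put $g_1=mf$ and $g_2=(1-m)f$. The function $\omega(s,\bar x,\bar w)=\int g_1(a+s,\bar x)g_2(a,\bar w)\,da$ is bounded, has bounded support, and is continuous in $s$. Also

$$
H(\beta)=\iint\int_{-\beta'(\bar x-\bar w)}^\infty\omega(s,\bar x,\bar w)\,ds\,d\bar x\,d\bar w .
$$

Differentiating and substituting $a=t-\beta'\bar w$ gives

$$
\nabla H=\int\{\mathcal R(\bar xg_1)\mathcal Rg_2-\mathcal Rg_1\mathcal R(\bar xg_2)\}\,dt
=\int\{\mathcal R(\bar xmf)\mathcal Rf-\mathcal R(mf)\mathcal R(\bar xf)\}\,dt=F_1.\qquad∎
$$

The next three lemmas share the following setup. Assumption 1 holds, $\kappa\ge0$ and $r$ are fixed, and $\mathcal B\subset\{\|\beta\|<B_0\}$ is compact. Points $x^1,\dots,x^J$ of the open cube are *separated*, meaning that $\theta'x^j\ne\theta'x^k$ whenever $j\ne k$ and $\|\beta\|\le B_0$. Put $b^j=b(x^j)$ and $\gamma^j=(1,b^j)$. For a positive definite matrix $\Sigma$, define

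$$
S_{\Sigma,j}(\beta)=\frac{\Pi\{(\theta'\Sigma\theta)\Sigma\gamma^j-(\theta'\Sigma\gamma^j)\Sigma\theta\}}{(\theta'\Sigma\theta)^{1+\kappa/2}} .
$$

Let $\mathcal C$ be the cone of finite positive combinations of these fields. Let $\overline{\mathcal C}$ be its closure among smooth fields under $\|\cdot\|_{r,\mathcal B}$. The fields $S_{\Sigma,j}$ play the role of the homothetic consumers in Mantel (1976), although his theorem does not apply to them.

**Lemma A.1.** *For each $S\in\mathcal C$ there are $c_0>0$ and $C^r$ densities $f^s$, compactly supported in the open cube, whose fields satisfy $\|F_\kappa/(c_0s^{2-\kappa})-S\|_{r,\mathcal B}\to0$ as $s\downarrow0$.*

*Proof.* Write $S=\sum_i\lambda_iS_{\Sigma_i,j(i)}$, and let $d_i=\partial m(x^{j(i)})/\partial x_0>0$. Choose probabilities $\pi_i$ such that $\pi_i^{1+\kappa}d_i$ is proportional to $\lambda_i$.

Let $W\in\mathbb R^{p+1}$ have density proportional to $(1-\|w\|^2)_+^M$. Each unit projection of $W$ has a density $\chi(t)$ proportional to $(1-t^2)_+^{M+p/2}$. Take $M>r$ so large that $\chi^\kappa$ is $C^r$, with $\chi^0=1$. Let $f^s$ be the density of

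$$
\mathbf X_e=x^{j(i)}+s\,(a_ie_0+\Sigma_i^{1/2}W)\quad\text{with probability }\pi_i .
$$

Choose the constants $a_i$ far enough apart, and then $s$ small enough. The components then lie in the open cube and have disjoint index ranges for all $\|\beta\|\le B_0$. Thus $z$ determines $i$.

Put $\sigma_i=(\theta'\Sigma_i\theta)^{1/2}$ and $\nu_i=\Sigma_i^{1/2}\theta/\sigma_i$. On component $i$, spherical symmetry gives

$$
f_\beta(z)=\frac{\pi_i\chi(\nu_i'W)}{s\sigma_i},\qquad 
\mathbf X-\mu(z,\beta)=s\,\Pi\Sigma_i^{1/2}(I-\nu_i\nu_i')W .
$$

In (3) we may subtract a constant from $m$ on each component. Hence

$$
s^{\kappa-2}F_\kappa=\sum_i\pi_i^{1+\kappa}\sigma_i^{-\kappa}\,\Pi\Sigma_i^{1/2}(I-\nu_i\nu_i')\,\mathbb E\big[\chi(\nu_i'W)^\kappa\, W\,m_{i,s}(W)\big],
$$

where

$$
m_{i,s}(w)=s^{-1}\big\{m(x^{j(i)}+sa_ie_0+s\Sigma_i^{1/2}w)-m(x^{j(i)}+sa_ie_0)\big\}.
$$

As $s\downarrow0$, $m_{i,s}(w)\to d_i\,w'\Sigma_i^{1/2}\gamma^{j(i)}$ uniformly on $\|w\|\le1$. This factor does not depend on $\beta$, and the other factors have bounded $\beta$-derivatives up to order $r$. We may therefore pass to the limit in $\|\cdot\|_{r,\mathcal B}$.

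For a unit vector $\nu$, symmetry gives $(I-\nu\nu')\mathbb E[\chi(\nu'W)^\kappa WW']=c_1(I-\nu\nu')$, with $c_1>0$ independent of $\nu$. The limit is therefore $c_1\sum_i\pi_i^{1+\kappa}d_iS_{\Sigma_i,j(i)}$, a positive multiple of $S$. ∎

**Lemma A.2.** *Let $A$ be positive definite and $u\in\mathbb R^p$. Let $\omega\ge0$ be smooth with compact support in $\mathbb R$. For each $j$, $\overline{\mathcal C}$ contains the field*

$$
(\theta'A\theta)^{(1-\kappa)/2}\,\omega(u'\beta)\,(u'b^j-u'\beta)\,u .
$$

*Proof.* Put $v=(-\tau,u)$ and $\Sigma(\tau,\epsilon)=vv'+\epsilon^2A$. Write $Q=\theta'A\theta$, $\ell=v'\theta=u'\beta-\tau$ and $\gamma=\gamma^j$. The terms free of $\epsilon$ in the numerator of $S$ cancel, and we obtain

$$
S_{\Sigma(\tau,\epsilon),j}=\frac{\epsilon^2N(\tau,\beta,\epsilon)}{(\ell^2+\epsilon^2Q)^{1+\kappa/2}},
$$

where $N$ is the polynomial

$$
N=Q(v'\gamma)u+\ell\,\Pi\{\ell A\gamma-(v'\gamma)A\theta-(\theta'A\gamma)v\}+\epsilon^2\Pi\{QA\gamma-(\theta'A\gamma)A\theta\}.
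$$

The field $I_\epsilon=\epsilon^{\kappa-1}\int\omega(\tau)S_{\Sigma(\tau,\epsilon),j}\,d\tau$ is a limit of Riemann sums, so it lies in $\overline{\mathcal C}$. Substituting $\tau_w=u'\beta+\epsilon w\sqrt Q$ gives

$$
I_\epsilon(\beta)=Q^{-(1+\kappa)/2}\int\frac{\omega(\tau_w)N(\tau_w,\beta,\epsilon)}{(1+w^2)^{1+\kappa/2}}\,dw .
$$

On $\|\beta\|\le B_0$, the numerator and its derivatives vanish unless $|\epsilon w|\le C$. Its $\beta$-derivatives of each order are therefore bounded uniformly in $w$ and $\epsilon\le1$. Thus $I_\epsilon$ is bounded in $C^{r+1}$ on this ball.

By dominated convergence, $I_\epsilon$ converges pointwise to the stated field multiplied by $\int(1+w^2)^{-1-\kappa/2}dw$. By the Arzelà–Ascoli theorem, the convergence holds in $C^r$. ∎

**Lemma A.3.** *Let $\kappa\ne1$. Suppose that for each $\beta\in\mathcal B$ there are $j,k$ and $u$ with*

$$
u'b^k<u'\beta<u'b^j. \tag{4}
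$$

*Then $\overline{\mathcal C}$ contains every smooth field.*

*Proof.* The set $\mathcal L=\overline{\mathcal C}\cap(-\overline{\mathcal C})$ is a closed linear space. Call $(u,\psi)$ admissible if $\psi$ is smooth and compactly supported in some interval $(u'b^k,u'b^j)$.

For an admissible pair, write $\psi=\psi_+-\psi_-$, with both terms nonnegative, smooth and compactly supported in that interval. Apply Lemma A.2 to the index $j$ with $\omega(\tau)=\psi_+(\tau)/(u'b^j-\tau)$. Apply it to the index $k$ with $\omega(\tau)=\psi_-(\tau)/(\tau-u'b^k)$. Adding the results, and repeating for $-\psi$, we get

$$
(\theta'A\theta)^\alpha\,\psi(u'\beta)\,u\in\mathcal L,\qquad\alpha=(1-\kappa)/2 .
$$

Let $A$ tend to $e_0e_0'+\lambda aa'$, where $\lambda\ge0$ and $a\in\mathbb R^{p+1}$. This gives $\{1+\lambda(a'\theta)^2\}^\alpha\psi(u'\beta)u\in\mathcal L$. Taking $l$ right derivatives at $\lambda=0$ gives

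$$
\binom{\alpha}{l}(a'\theta)^{2l}\,\psi(u'\beta)\,u\in\mathcal L .
$$

Since $\kappa\ge0$ and $\kappa\ne1$, $\alpha$ is not a nonnegative integer, and no binomial coefficient vanishes. As $a$ varies, the powers $(a'\theta)^{2l}$ span the polynomials in $\beta$ of degree at most $2l$. Polynomials are dense under $\|\cdot\|_{r,\mathcal B}$. So $g(\beta)\psi(u'\beta)u\in\mathcal L$ for every smooth $g$.

At each $\beta\in\mathcal B$, the vectors $u$ satisfying (4) form a nonempty open set, which contains a basis. By compactness there are finitely many admissible pairs $(u_i,\psi_i)$ such that

$$
M(\beta)=\sum_i\psi_i(u_i'\beta)^2u_iu_i'
$$

is invertible on a neighborhood of $\mathcal B$. On that neighborhood,

$$
V=\sum_i\big\{\psi_i(u_i'\beta)\,u_i'M^{-1}V\big\}\,\psi_i(u_i'\beta)\,u_i .
$$

Multiplying the terms in braces by a smooth cutoff equal to one near $\mathcal B$ shows that $V\in\mathcal L$. ∎

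**Lemma A.4.** *Let $a:\mathbb R^p\to\mathbb R$ and $\phi:\mathbb R\to\mathbb R$ be smooth with compact support, and let $N\ge p+4$. There is a continuous real function $g$ such that*

$$
|g(x)|\le C(1+\|x\|)^{1-N},\qquad\int\bar x\,g(x)\,dx=0,\qquad\mathcal Rg(t,\beta)=a(\beta)\phi^{(N)}(t).
$$

*Proof.* Define $g$ through its Fourier transform,

$$
\widehat g(s,\xi)=a(\xi/s)(is)^N\widehat\phi(s)\quad(s\ne0),\qquad\widehat g(0,\xi)=0 .
$$

This function is supported in a cone $\|\xi\|\le C|s|$. Its derivatives of order $k\le N-1$ are $O(|s|^{N-k})$ at the origin and decrease rapidly at infinity. Hence $\widehat g$ is $C^{N-1}$ with integrable derivatives, which gives the bound on $g$.

The function $g$ is real because $\widehat g(-s,-\xi)$ is the conjugate of $\widehat g(s,\xi)$. Its first moments vanish because $\nabla\widehat g(0)=0$. Finally, $\mathcal Rg(\cdot,\beta)$ has Fourier transform $\widehat g(s,s\beta)=a(\beta)(is)^N\widehat\phi(s)$. ∎

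The following is the classical argument behind regression characterizations of the normal law; see Kagan, Linnik and Rao (1973).

**Lemma A.5.** *Let $X_0,\dots,X_p$ be independent with mean zero and characteristic functions $\varphi_j$. If $v'\mu(\cdot,\beta)$ is affine for some $v\ne0$, then there is $w\ne0$ such that*

$$
\sum_{j=0}^pw_j(\log\varphi_j)'(\theta_js)=0\quad\text{for all }s\text{ near }0. \tag{5}
$$

*If all moments are finite and $c_{j,k}$ is the $k$th cumulant of $X_j$, then*

$$
\sum_{j=0}^pw_jc_{j,k}\theta_j^{k-1}=0\quad\text{for all }k\ge2. \tag{6}
$$

*Proof.* We have $\mathbb E[v'\mathbf X\mid z]=\lambda z$ for some $\lambda$. The vector $w=(0,v)-\lambda\theta$ is nonzero, and $\mathbb E[w'\mathbf X_e\,e^{isz}]=0$. Dividing by $\prod_j\varphi_j(\theta_js)$ gives (5). Differentiating $k-1$ times at zero gives (6). ∎

**Proof of Lemma 2.** Write $\mathbb P_n$ for the sample mean. All bounds below are uniform in $\beta\in\mathcal B$. Let $D_n$ be the supremum of $|(\mathbb P_n-\mathbb E)\,U1\{z>t\}|$ over $\beta$, $t$ and $U\in\{1,y,X_1,\dots,X_p\}$. Half-spaces form a Vapnik–Chervonenkis class, so $D_n=O_p(n^{-1/2})$. For continuous $\phi$ of bounded variation, $\phi(z)=\phi(-\infty)+\int1\{z>t\}\,d\phi(t)$. Hence

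$$
|(\mathbb P_n-\mathbb E)\,U\phi(z)|\le\{\|\phi\|_\infty+\mathrm{TV}(\phi)\}D_n . \tag{7}
$$

Let $a_\beta=\mathcal R(mf)(\cdot,\beta)$. It suffices to show that $\mathbb P_n\widehat G\mathbf X-\mathbb EL\mathbf X=o_p(1)$.

*KBGD.* Write $\widehat G=\hat a/\hat f$, with $\hat a(t)=\mathbb P_n\,yK_h(t-z)$ and $\hat f(t)=\mathbb P_nK_h(t-z)$. Denote their means by $a_h$ and $f_h$. Fix $\tau>0$. The maps

$$
\Gamma(a,f)=\frac a{f+\tau},\qquad\Delta(f)=\frac\tau{f+\tau}
$$

are bounded and Lipschitz on $0\le a\le f$, and $|a/f-\Gamma|\le\Delta$. So $\mathbb P_n\widehat G\mathbf X$ is within $\sqrt p\,\mathbb P_n\Delta(\hat f(z))$ of $\mathbb P_n\Gamma(\hat a(z),\hat f(z))\mathbf X$. In these two averages we make three successive replacements.

1. Replace $(\hat a,\hat f)$ by $(a_h,f_h)$. By (7) this costs $O(D_n/h)$.
2. Replace $\mathbb P_n$ by $\mathbb E$. This costs $O(D_n/h)$, since $a_h$ and $f_h$ have variation $O(1/h)$.
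3. Replace $(a_h,f_h)$ by $(a_\beta,f_\beta)$. The map $\mathcal R$ is an $L^1$ contraction that turns convolution in $x_0$ into convolution in $t$. So $(a_h,f_h)\to(a_\beta,f_\beta)$ in $L^1$, uniformly in $\beta$. Since $f_\beta$ is bounded, the cost is $o(1)$.

The total error is at most $2\sqrt p\,\mathbb E\Delta(f_\beta(z))+o_p(1)$. The index has bounded support, so $\mathbb E\Delta(f_\beta(z))\le C\tau$. Let $\tau\downarrow0$.

*SBGD.* Let $L_q$ and $\widehat G_q$ be the population and sample projections of order $q$. Define

$$
d_q(\beta)=\mathbb E(L-L_q)^2=\int a_\beta^2/f_\beta\,dt-\mathbb EL_q^2 .
$$

For integrable $g$, the map $\beta\mapsto\mathcal Rg(\cdot,\beta)$ is continuous into $L^1$, as one sees by approximating $g$ with continuous functions of compact support. The map $(a,f)\mapsto a^2/f$ is Lipschitz on $0\le a\le f$. The Gram matrix of order $q$ is nonsingular and continuous in $\beta$. Hence $d_q$ is continuous. It decreases to zero by the Weierstrass theorem, and does so uniformly by Dini's theorem.

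Let $\phi$ be $\widehat G_{q_n}$ truncated to $[0,1]$. Both $\phi$ and $\phi^2$ have variation at most $q_n$. Truncation reduces squared errors, so (7) gives

$$
\mathbb P_n(y-\widehat G_{q_n})^2\ge\mathbb P_n(y-2y\phi+\phi^2)\ge\mathbb E(y-L)^2-Cq_nD_n .
$$

For fixed $q$, the uniform law of large numbers applies to $\widehat G_q$. By Pythagoras' theorem,

$$
\mathbb P_n(\widehat G_{q_n}-\widehat G_q)^2=\mathbb P_n(y-\widehat G_q)^2-\mathbb P_n(y-\widehat G_{q_n})^2\le d_q+o_p(1).
$$

Thus $\|\mathbb P_n\widehat G_{q_n}\mathbf X-\mathbb EL\mathbf X\|\le2(p\,d_q)^{1/2}+o_p(1)$. Let $q\to\infty$. ∎

For $u=(\zeta,\xi)\in\mathbb R^2\times\mathbb R^{p-2}$, let $\zeta^\perp$ be $\zeta$ rotated by $\pi/2$, and define

$$
V^\circ(u)=\big((\tfrac14-\|\zeta\|^2)\zeta+\zeta^\perp,\ -\xi\big).
$$

**Lemma A.6.** *For each $\eta\in(0,1/8)$ there is $\varepsilon_0>0$ with the following property. Let $u_{k+1}=u_k+s_k\widetilde V(u_k)$, where $\|\widetilde V-V^\circ\|\le\varepsilon_0$ on the unit ball, $0<s_k\le\varepsilon_0$ and $\sum_ks_k=\infty$. If $\|u_1\|\le1$ and $\|\zeta_1\|\ge\eta$, then $u_k$ stays in the unit ball and has the other two properties in the definition of cycling.*

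*Proof.* On the unit sphere, with $a=\|\zeta\|^2$, we have $u'V^\circ(u)=-(a^2-\tfrac54a+1)<0$. Steps have length $O(\varepsilon_0)$, and

$$
\|u_{k+1}\|^2=\|u_k\|^2+2s_k\{u_k'V^\circ(u_k)+O(\varepsilon_0)\}.
$$

So the ball is invariant for small $\varepsilon_0$.

Let $(R_k,\vartheta_k)$ be polar coordinates of $\zeta_k$. While $R_k\ge\eta$,

$$
R_{k+1}=R_k+s_k\{(\tfrac14-R_k^2)R_k+O(\varepsilon_0)\},\qquad\vartheta_{k+1}=\vartheta_k+s_k\{1+O(\varepsilon_0)\},
$$

with constants depending only on $\eta$. For small $\varepsilon_0$, the radius increases whenever it lies in $[\eta,2\eta]$, and no step changes it by as much as $\eta$. Hence $R_k\ge\eta$ for all $k$, and $\vartheta_k\to\infty$. Moreover,

$$
|R_{k+1}-\tfrac12|\le(1-s_k\eta/2)|R_k-\tfrac12|+C\varepsilon_0s_k,\qquad\|\xi_{k+1}\|\le(1-s_k)\|\xi_k\|+\varepsilon_0s_k .
$$

Therefore $\limsup|R_k-\frac12|\le2C\varepsilon_0/\eta$ and $\limsup\|\xi_k\|\le\varepsilon_0$. Both are below $\eta$ for small $\varepsilon_0$. ∎

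## Appendix B: Proofs of Theorems

We use three published results.

- **Efron (1965).** If $U_0,\dots,U_p$ are independent with log-concave densities, then $\mathbb E[U_j\mid\sum_lU_l=t]$ is nondecreasing in $t$. These functions sum to $t$, so each is also 1-Lipschitz.
- **Hornik (1991).** For every probability measure on $\mathbb R^{p+1}$, the functions $\Lambda(\alpha+\gamma'x)$ span a dense subspace of $L^2$.
- **Marcinkiewicz (1939).** A nondegenerate law whose cumulant generating function is a polynomial is Gaussian.

For a fixed design, define

$$
\mathcal Tg(\beta)=\int g(x)\{\bar x-\mu(\theta'x,\beta)\}\,dx=\int\bar x\,g(x)\,dx-\int\mathcal Rg(t,\beta)\,\mu(t,\beta)\,dt . \tag{8}
$$

Then $F=\mathcal T(mf)$ and $\mathcal Tf=0$.

### Proof of Theorem 1

(i) The function $b$ is not constant, so it fails to be locally constant at some point $x^\circ$ of the open cube. Take $x^2=x^\circ+\tau e_0$ in the open cube, with $\tau>0$. Every $x$ in a small neighborhood of $x^\circ$ satisfies $\theta'x<\theta'x^2$ for all $\|\beta\|\le B_0$. Since $b$ takes at least two values on this neighborhood, we can choose $x^1$ there with $b^1\ne b^2$. Set

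$$
\mathcal E=\{b^2+\lambda(b^1-b^2):\lambda\notin(0,1)\}.
$$

For $\beta\notin\mathcal E$, the vectors $b^1-\beta$ and $b^2-\beta$ are either linearly independent, or nonzero and oppositely directed. In both cases (4) holds for some $u$. Lemma A.3 gives $S\in\mathcal C$ within $\varepsilon/2$ of $V$. Lemma A.1 then gives the density, with $c=c_0s^{2-\kappa}$.

(ii) Replace the density from (i) by $(1-\tau)f+\tau2^{-p-1}$ on the cube. We have

$$
F_\kappa(\beta)=\int\Psi\big(\mathcal Rf,\mathcal R(mf),\mathcal R(\bar xf),\mathcal R(\bar xmf)\big)\,dt,\qquad\Psi(a_1,a_2,v_1,v_2)=a_1^\kappa\Big(v_2-\frac{a_2v_1}{a_1}\Big).
$$

With $\Psi(0)=0$, this function is continuous on the closed cone $\{0\le a_2\le a_1,\ \|v_1\|,\|v_2\|\le\sqrt p\,a_1\}$. Its arguments are bounded and change by $O(\tau)$ uniformly, and $t$ ranges over a bounded interval. So the change in $F_\kappa$ tends to zero uniformly on $\mathcal B$ as $\tau\downarrow0$. When $\kappa=0$, we make $c=c_0s^2$ small by choosing $s$ first and $\tau$ afterwards.

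(iii) By analyticity, no nonempty open set is mapped by $b$ into the line through $b^1$ and $b^2$. Choose $x^3$ near $x^2+\tau'e_0$, with $\tau'>0$ small, so that $x^1,x^2,x^3$ are separated and $b^3$ is off that line. No point lies on all three lines determined by the triangle $b^1,b^2,b^3$. Hence (4) holds at every $\beta$, and the preceding arguments apply with $J=3$. ∎

### Proof of Theorem 2

Choose $N\geq p+4$ so large that $(1+\|x\|)^{1-N}\sup_{\mathcal B}\|\bar x-\mu(\theta'x,\beta)\|$ is integrable. For (ii), also require $(1+\|x\|)^{1-N}/f(x)$ to be bounded.

Fix $\beta\in\mathcal B$. As $\phi$ ranges over smooth functions of compact support, the vectors $\int\phi^{(N)}(t)\mu(t,\beta)\,dt$ span $\mathbb R^p$. Otherwise some $v'\mu(\cdot,\beta)$ with $v\ne0$ would have zero $N$th distributional derivative, and so would be a polynomial. By continuity and compactness, there are $\phi_1,\dots,\phi_J$ such that the $p\times J$ matrix

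$$
W(\beta)=\Big(\int\phi_j^{(N)}(t)\,\mu(t,\beta)\,dt\Big)_{j\le J}
$$

has rank $p$ throughout $\mathcal B$.

Given a smooth, compactly supported $a=(a_1,\dots,a_J)'$, apply Lemma A.4 to each pair $(a_j,\phi_j)$, and let $g$ be the sum of the resulting functions. By (8), $\mathcal Tg=-Wa$ on $\mathcal B$. Define $a^\star=-W'(WW')^{-1}V$, so that $-Wa^\star=V$.

Under the conditions of (ii), $a^\star$ is smooth near $\mathcal B$, and we may take $a=a^\star$ on $\mathcal B$. The ratio $g/f$ is bounded and continuous. For small $c>0$, $m=\frac12+cg/f$ has values in $(0,1)$, and $F=c\,\mathcal Tg=cV$. This proves (ii).

For (i), take $a$ uniformly close to $a^\star$ on $\mathcal B$. Multiply $g$ by a continuous cutoff with values in $[0,1]$ that equals one on a large ball. By the choice of $N$, the resulting compactly supported $\tilde g$ can be made to satisfy $\|\mathcal T\tilde g-V\|_{0,\mathcal B}<\varepsilon/2$. The ratio $\tilde g/f$ is bounded. For any $\psi\in L^2(f)$, the Cauchy–Schwarz inequality gives

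$$
\|\mathcal T(\psi f)\|_{0,\mathcal B}\le(\mathbb E\|\mathbf X\|^2)^{1/2}\,\|\psi\|_{L^2(f)} .
$$

By Hornik's theorem there is $\psi=\sum_j\lambda_j\Lambda(\alpha_j+\gamma_j'x)$, with nonzero coefficients, such that $\|\mathcal T(\psi f)-V\|_{0,\mathcal B}<\varepsilon$. Since $-\Lambda(t)=\Lambda(-t)-1$ and $\mathcal Tf=0$, we may take every $\lambda_j$ positive. Set $c=1/\sum_j\lambda_j$ and $m=c\psi$. ∎

### Proof of Theorem 3

We may assume that the regressors have mean zero.

(i) The density $f_{X_0}$ is bounded, continuous and positive. Hence

$$
\mu(t,\beta)=\frac{\mathbb E[\mathbf Xf_{X_0}(t-\beta'\mathbf X)]}{\mathbb E[f_{X_0}(t-\beta'\mathbf X)]} \tag{9}
$$

is continuous. If all $\beta_j\ne0$, Efron's theorem shows that each $\beta_j\mu_j(\cdot,\beta)$ is 1-Lipschitz. This gives the growth bound in Assumption 2(ii). It also shows that a polynomial $v'\mu(\cdot,\beta)$ must be affine.

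Log-concave laws have cumulant generating functions that are analytic near zero. By Marcinkiewicz's theorem, each non-Gaussian regressor has infinitely many nonzero cumulants. We can therefore choose distinct integers $k_0,\dots,k_p\ge2$ with $c_{j,k_j}\ne0$, assigning the value 2 to the Gaussian regressor if there is one. Define

$$
D(\beta)=\beta_1\cdots\beta_p\,\det\big(c_{j,k_i}\theta_j^{k_i-1}\big)_{i,j=0}^p .
$$

Different permutations contribute different monomials to the determinant, and the identity contributes a nonzero one. So $D$ is not the zero polynomial. Where $D\neq0$, (6) forces $w=0$. By Lemma A.5, the design is nonpolynomial there.

(ii) Let $X_i$ and $X_j$ be Gaussian, with $i<j$ and variances $\sigma_i^2,\sigma_j^2$. The variable $U=\theta_j\sigma_j^2X_i-\theta_i\sigma_i^2X_j$ is independent of $z$. Recall that $\Phi=(-\beta'F,F)$. For every $m$,

$$
\theta_j\sigma_j^2\Phi_i-\theta_i\sigma_i^2\Phi_j=\mathbb E[yU],
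$$

which is affine in $\beta$. This property is preserved under scaling and uniform limits. It fails on every open set for the field whose $j$th coordinate is $e^{\beta_j}$ and whose other coordinates are zero.

(iii) Here $1/f$ is a polynomial. In (9) the numerator is bounded, and the denominator is at least $C^{-1}(1+|t|)^{-4}$ on $\mathcal B$. This gives the growth bound. The characteristic function is $\varphi(s)=(1+|s|)e^{-|s|}$. By Fourier inversion, both terms in (9) are smooth in $(t,\beta)$ wherever all $\beta_j\ne0$.

The variable $v'\mu(z,\beta)$ has finite variance, while $\mathbb Ez^4=\infty$. So a polynomial $v'\mu$ must be affine. Equation (5) then gives

$$
\sum_{j=0}^p\frac{w_j\theta_j}{1+|\theta_j|s}=0\quad\text{for small }s>0 .
$$

For $\beta\in\mathcal G$ these rational functions have distinct poles. Hence $w=0$, and the design is nonpolynomial. ∎

### Proof of Theorem 4

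Write $\theta^\circ=(1,\beta^\circ)$ and $\bar t=\sum_{j=0}^p|\theta_j^\circ|$.

We first show that the design is nonpolynomial at $\beta^\circ$. For $t$ just below $\bar t$, the sections $\{x'\theta^\circ=t\}$ of the cube are homothetic simplices shrinking to a vertex. Their centroids are affine in $t$, so a polynomial $v'\mu(\cdot,\beta^\circ)$ must be affine. The even cumulants of the uniform law are nonzero multiples of the Bernoulli numbers $B_2,B_4,\dots$, and so do not vanish. Thus (6) gives $\sum_jw_j(\theta_j^\circ)^{2l-1}=0$ for $l=1,\dots,p+1$. For $\beta^\circ\in\mathcal G$, this Vandermonde system forces $w=0$.

By approximation we may assume that $V$ is a polynomial of degree at most $N$, with $N\ge2$. For smooth $g$ with compact support in the open cube, put

$$
w_g(\beta)=\int\partial_0^Ng(x)\,\mu(\theta'x,\beta)\,dx=\int\partial_t^N\mathcal Rg(t,\beta)\,\mu(t,\beta)\,dt .
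$$

Formula (9) still holds. Since $\beta'\mathbf X$ has a density, $f_\beta(t)$ is jointly continuous for $\beta$ near $\beta^\circ$, and so is $\mu$ where $f_\beta(t)>0$. Hence $w_g$ is continuous at $\beta^\circ$.

The linear map $g\mapsto w_g(\beta^\circ)$ is onto $\mathbb R^p$. Otherwise some $v'\mu(\cdot,\beta^\circ)$ with $v\neq0$ would have zero $N$th distributional derivative on $(-\bar t,\bar t)$. Choose $g_1,\dots,g_p$ such that $-w_{g_j}(\beta^\circ)$ is the $j$th unit vector. These functions do not depend on $\rho$.

Put $u=(\beta-\beta^\circ)/\rho$ and expand $V_j(u)=\sum_{|\alpha|\le N}a_{j\alpha}\beta^\alpha$. Define

$$
g=\sum_{j,\alpha}a_{j\alpha}\,\partial_0^{N-|\alpha|}\partial_{\bar x}^\alpha g_j .
$$

Integration by parts gives $\mathcal R(\partial_l\psi)=\theta_l\,\partial_t\mathcal R\psi$ for $l=0,\dots,p$ and smooth $\psi$ of compact support. It also gives $\int\bar xg=0$, because $N\ge2$. Therefore

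$$
\mathcal Rg=\sum_jV_j(u)\,\partial_t^N\mathcal Rg_j,\qquad\mathcal Tg(\beta)=-\sum_jV_j(u)\,w_{g_j}(\beta).
$$

As $\rho\downarrow0$, the last expression tends to $V(u)$ uniformly on $\|u\|\le1$.

Now set $m_1(x)=x'\theta^\circ+\lambda g(x)/f$, where $f=2^{-p-1}$ and $\lambda>0$. Then

$$
\mathbb E[m_1\mid z=t]=\sum_{l=0}^p\frac{\theta_l^\circ}{\theta_l}\,\mathbb E[\theta_lX_l\mid z=t]+\lambda\sum_jV_j(u)\frac{\partial_t^N\mathcal Rg_j(t,\beta)}{f_\beta(t)} . \tag{10}
$$

For small $\rho$, each ratio $\theta_l^\circ/\theta_l$ is at least $1/2$. By Efron's theorem, the first sum has slope at least $1/2$ in $t$.

In the second sum, the numerators are smooth and supported in a fixed compact subinterval of $(-\bar t,\bar t)$. On that subinterval $f_\beta$ is bounded away from zero. It is also Lipschitz with constant $1/(4|\beta_1|)$, because the density of $X_0+\beta_1X_1$ is. The second sum is thus Lipschitz in $t$, with a constant $C_1>0$ that does not depend on $u$ or on small $\rho$. Fix $\lambda=1/(4C_1)$. Then (10) is strictly increasing.

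The linear part of $m_1$ has field $\mathbb E[\operatorname{Var}(\mathbf X\mid z)](\beta^\circ-\beta)=O(\rho)$. Hence $\mathcal T(m_1f)/\lambda\to V(u)$ uniformly as $\rho\downarrow0$. For each small $\rho$, take $m=\frac12+c\,m_1/\lambda$, with any $c>0$ small enough that $0<m<1$ on the cube. This gives (i) and (ii). ∎

### Proof of Theorem 5

Take $\varepsilon_0$ from Lemma A.6. For (i), apply Theorem 1(ii) with $\kappa=0$, $r=4$ and $V(\beta)=V^\circ((\beta-\beta^\circ)/\rho)$. For (ii), apply Theorem 4 to $V^\circ$. In both cases we obtain a distribution of the data and a constant $c\le\rho\varepsilon_0$ such that

$$
\sup_{\|u\|\le1}\|F(\beta^\circ+\rho u)/c-V^\circ(u)\|<\varepsilon_0/2 .
$$

Neither the distribution nor $c$ depends on $n$. By Lemma 2, with probability approaching one, $\widetilde V(u)=\widehat F_n(\beta^\circ+\rho u)/c$ is within $\varepsilon_0$ of $V^\circ$ on the unit ball. This event does not involve the starting value or the learning rates.

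The rescaled iterates $u_k=(\beta^{(k)}-\beta^\circ)/\rho$ satisfy $u_{k+1}=u_k+s_k\widetilde V(u_k)$, with $s_k=c\delta_k/\rho\le\varepsilon_0$ and $\sum_k s_k=\infty$. Lemma A.6 completes the proof. ∎
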